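# PIECEWISE LINEAR CLASSIFICATION WITH DOUBLY LOGARITHMIC SQUARED-LOSS REGRET PER OCCUPIED CELL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online binary classification in which a soft output, scored by squared loss, competes with every pruning of a depth-$K$ context tree whose nodes run a common $\pm1$-valued learner, such as LDA. Context tree weighting has regret proportional to the number of nodes of the pruning, which can be of order $mK$ when only $m$ of its cells receive data. We give a parameter-free algorithm whose regret over $T$ rounds is at most $4(m-1)\log_2\log_2\min\{K,T\}+O(m)$ on every stream, for $K,T\ge2$ and including $K=\infty$. It evaluates at most $K+1$ node classifiers per round. For nearest-mean LDA on the $d$-dimensional dyadic tree, we prove a matching lower bound, with the same constant 4, whenever $K\ge d^2$ and $2\le m\le\min\{2^{K/(2d)},\sqrt T\}$. Binary node outputs are essential: for real-valued node predictors, the worst-case cost of a cell is logarithmic rather than doubly logarithmic.

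***Index Terms***— Online; Competitive; Classification; Context tree; LDA; Minimax regret

## 1. INTRODUCTION

A nonlinear decision boundary can be learned from a stream by dividing the input space into cells and training a linear classifier in each. Ozkan et al. [1] do this with Linear Discriminant Analysis (LDA), and choose the cells by Context Tree Weighting (CTW) [2]. Their main theorem bounds the excess squared loss, or regret, against a pruning $\mathcal P$ of a depth-$K$ tree by

$$2h\ln 2\cdot\Gamma_K(\mathcal P),\qquad h>4, \tag{1}$$

where $\Gamma_K(\mathcal P)$ counts the nodes of the pruned tree at depths less than $K$. This charges for every split, including splits that send all the data to one side. Such splits are common when the data are clustered, and separating a single pair of points can take $K$ of them.

We show that a run of $g$ consecutive splits, of which only the last divides the data, need cost only $4\log_2\log_2 g+O(1)$ for $g\ge2$. A pruning with $m$ occupied cells contains $m-1$ such runs. Its cost therefore falls from order $mK$ to order $m\log\log K$ in the worst case, and it is $O(m\log\log T)$ however deep the pruning is. The learners, the competitors and the loss are those of [1]. We also prove that the new rate and its leading constant are optimal for LDA, in the parameter range given in the abstract.

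To our knowledge, earlier guarantees for this problem are of two kinds. The first is linear in the size of the pruned tree. It appears in [2, 3, 4] and extends to unbounded depth [5, 6]. Vovk's aggregating algorithm [7] lowers the constant in (1) to $2\ln2$; see [8] for its use with prunings. The second kind treats nodes as sleeping experts [9] and is used in locally adaptive methods [10, 11]. A uniform prior on $N$ nodes gives regret $O(m\ln(N/m))$, and experts that arrive over time can be admitted at logarithmic cost [12]. Up to constants, the better of the two kinds costs $\min\{\Gamma_K/m,\ln(N/m)\}$ per cell, where $N$ counts the occupied nodes. Our cost per cell is doubly logarithmic in $\min\{\Gamma_K,N\}/m$. Those earlier guarantees also hold for real-valued node predictors, and we prove that no bound of that generality can attain our rate.

Several of our tools are borrowed. Combining each node with its child, and summing local regrets over the tree, follows [8, 13]. Path compression is classical [14, 5]. Protecting one expert at the expense of another is studied in [15, 16], and experts that inherit a common past in [17]. Our two-input rule is an instance of Vovk's algorithm. The new ingredients are its doubly logarithmic analysis when one input is binary, a scheme that passes unused regret allowance to newly created splits, and the lower bounds.

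Section 2 defines the problem and Section 3 analyzes the two-input rule. Section 4 gives the algorithm and the main theorem. Section 5 contains the lower bounds.

## 2. PROBLEM DEFINITION

In round $t$ the forecaster observes $x_t$, outputs $p_t\in\mathbb R$, observes $y_t\in\{-1,+1\}$, and loses $\ell(p_t,y_t)=(p_t-y_t)^2$. The stream is arbitrary. We write $\log$ for $\log_2$.

A context tree is a fixed binary tree of depth $K\le\infty$. Its nodes are cells, and the children of a cell partition it. In the *dyadic tree* of [1], the root is $[-M,M]^d$ and a node at depth $k$ halves coordinate $1+(k\bmod d)$. We send points on a cut to the upper half.

A deterministic learner $\mathcal G$ runs at every node. For $x_t\in\nu$, let $f_{\nu,t}\in\{-1,+1\}$ be its prediction at $x_t$ after training on the earlier examples in $\nu$. *Nearest-mean LDA* predicts $+1$ if it has seen no negative label, $-1$ if it has seen only negative labels, and otherwise the label of the nearer class mean. This is the rule of [1], with the threshold placed midway between the means. Section 4 holds for every tree and every such $\mathcal G$.

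A pruning $\mathcal P$ is a finite subtree that contains the root and in which each node has zero or two children. Let $\lambda_t$ be its leaf containing $x_t$. The regret is

$$\mathrm{Reg}_T(\mathcal P)=\sum_{t=1}^T\big[\ell(p_t,y_t)-\ell(f_{\lambda_t,t},y_t)\big].$$

A node is *occupied* at time $t$ if it contains one of $x_1,\dots,x_t$. It is a *fork* if both its children are occupied. The *gap* $g_t(\nu)$ of a fork $\nu$ is its depth minus the depth of the nearest fork strictly above it. If there is no such fork, the latter depth is taken to be $-1$. Thus $1\le g_t(\nu)\le K$.

Let $W_t(\mathcal P)$ be the set of internal nodes of $\mathcal P$ that are forks at time $t$. If $\mathcal P$ has $m$ occupied leaves at time $T$, then $|W_T(\mathcal P)|=m-1$.

## 3. A GATE WITH ONE BINARY INPUT

The basic block combines a binary prediction $a\in\{-1,+1\}$ with a soft prediction $b\in[-1,1]$. It holds a *credit* $c>0$, which is the further regret against $a$ that it may incur. Put $q=1-e^{-c/2}$ and $\beta=|a-b|$, and define $\delta\in[0,\beta]$ and the output $p$ by

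$$e^{-\delta^2/2}=1-q+qe^{-\beta^2/2},\qquad p=\mathrm{Gate}(c,a,b)=a(1-\delta). \tag{2}$$

The output lies between $a$ and $b$. For both labels $y$, it satisfies Vovk's mixability inequality [7]:

$$e^{-\ell(p,y)/2}\ge(1-q)e^{-\ell(a,y)/2}+qe^{-\ell(b,y)/2}. \tag{3}$$

For $y=a$, this is (2). For $y=-a$, it holds because the curve $(e^{-x^2/2},e^{-(2-x)^2/2})$, $0\le x\le2$, is the graph of a concave function. Indeed, its slope is $-\frac{2-x}{x}e^{2x-2}$, and the logarithm of the magnitude of this slope has derivative $2-\frac{2}{x(2-x)}\le0$ in $x$.

Define

$$H(s)=\begin{cases}2s,&0\le s\le4,\\4\log s,&s\ge4,\end{cases}\qquad \Psi(c)=H\big(-\ln(1-e^{-c/2})\big).$$

The function $H$ is increasing and 2-Lipschitz, so $\Psi$ is positive and decreasing. Also $H(s)\le4\log s$ for all $s\ge2$, since $2s$ and the concave function $4\log s$ agree at 2 and 4.

For $k\ge1$ and $c\ge1/(k(k+1))$, we have $-\ln(1-e^{-c/2})\le\ln(1+2/c)\le2(1+\ln k)$. Hence

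$$\Psi(c)\le4+4\log(1+\ln k). \tag{4}$$

The next lemma shows that $\Psi(c)$ bounds all future regret against $b$.

**Lemma 1.** *Let $p=\mathrm{Gate}(c,a,b)$, $y\in\{-1,+1\}$, and $c'=c-\ell(p,y)+\ell(a,y)$. Then $c'>0$ and*

$$\ell(p,y)-\ell(b,y)\le\Psi(c)-\Psi(c').$$

*Proof:* Put $r=\ell(p,y)-\ell(b,y)$ and $q'=1-e^{-c'/2}$. Multiplying (3) by $e^{\ell(p,y)/2}$ gives $1\ge1-q'+qe^{r/2}$. Thus $q'>0$ and $c'>0$. With $s=-\ln q$ and $s'=-\ln q'$, we also get

$$s'\le s-r/2. \tag{5}$$

We must show that $H(s')\le H(s)-r$.

If $y=a$, then $r=\delta^2-\beta^2\le0$. The claim follows from (5) and the Lipschitz property of $H$.

Let $y=-a$ and $u=\min\{\beta,1\}$. Then $r=(2-\delta)^2-(2-\beta)^2$, so $0\le r\le4\beta-\beta^2\le4u$. If $s\le4$, the claim follows from (5), because $H$ is linear on $[0,4]$.

It remains to treat $y=-a$ and $s>4$. Put $x=u\sqrt q$, so that $x<0.14$. From (2) and the concavity of $z\mapsto1-e^{-z/2}$,

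$$\delta^2\ge2q(1-e^{-u^2/2})\ge2(1-e^{-1/2})x^2\ge(3x/4)^2.$$

The function $2\delta-\delta^2/2$ increases on $[0,2]$, so it is at least $3x/2-9x^2/32\ge1.4x$. Moreover, $1-e^{-1.4x}\ge1.4x-0.98x^2\ge x$. Since $c'=c+4\delta-\delta^2$,

$$q'=q+(1-q)\big(1-e^{-(2\delta-\delta^2/2)}\big)\ge q+(1-q)u\sqrt q\ge(1-u)q+u\sqrt q.$$

The function $v\mapsto\exp(-2^{-v}s)$ is convex on $[0,1]$: its second derivative is $(\ln2)^2z(z-1)e^{-z}$ with $z=2^{-v}s>2$. Its values at 0 and 1 are $q$ and $\sqrt q$. Therefore $q'\ge\exp(-2^{-u}s)$, that is, $s'\le2^{-u}s$. As $2^{-u}s\ge2$,

$$H(s')\le4\log(2^{-u}s)=H(s)-4u\le H(s)-r.\qquad\blacksquare$$

When the inputs disagree fully, risking a small credit $c$ moves the output by about $\sqrt c$. If $a$ then errs, the credit grows to about $\sqrt c$. These repeated square roots produce the double logarithm.

## 4. ONLINE PIECEWISE LDA VIA INHERITED CREDIT

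We now define the algorithm $\mathcal A$. In round $t$, it first updates the forks and gaps using $x_t$. It then assigns an output $p_{\nu,t}$ to every node $\nu$ containing $x_t$. Write $\nu^+$ for the child of $\nu$ that contains $x_t$.

- If no fork on the path of $x_t$ lies at or below $\nu$, then $p_{\nu,t}=f_{\nu,t}$.
- If $\nu$ is a fork, then $p_{\nu,t}=\mathrm{Gate}(c_t(\nu),f_{\nu,t},p_{\nu^+,t})$.
- Otherwise, $p_{\nu,t}=p_{\nu^+,t}$.

The forecast $p_t$ is the output of the root. There are at most $t-1$ forks, so the recursion is finite even when $K=\infty$. The credit of a fork is

$$c_t(\nu)=B_t(\nu)-R_{t-1}(\nu),\qquad B_t(\nu)=1+\frac1{g_t(\nu)}-\frac1t,$$

where, for any node $\nu$,

$$R_t(\nu)=\sum_{\tau\le t:\,x_\tau\in\nu}\big[\ell(p_{\nu,\tau},y_\tau)-\ell(f_{\nu,\tau},y_\tau)\big].$$

**Theorem 1.** *Let $\mathcal G$ have outputs in $\{-1,+1\}$, and let $K\le\infty$. The algorithm $\mathcal A$ is well defined. For every stream, every $T\ge1$ and every pruning $\mathcal P$,*

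$$\mathrm{Reg}_T(\mathcal P)\le2+\sum_{\nu\in W_T(\mathcal P)}\Big[9.1+4\log\big(1+\ln\min\{g_T(\nu),T\}\big)\Big]. \tag{6}$$

*In particular, if $\mathcal P$ has $m\ge2$ occupied leaves, then*

$$\mathrm{Reg}_T(\mathcal P)\le2+(m-1)\left[9.1+4\log\left(1+\ln\min\Big\{K,\,T,\,\frac{\Gamma_K(\mathcal P)}{m-1}\Big\}\right)\right]. \tag{7}$$

*Proof:* We proceed in four steps.

*Step 1: inheritance.* Suppose $x_t\in\nu$, and $\nu$ has children but is not a fork at time $t$. Then $\nu$ and $\nu^+$ have seen the same examples, so $f_{\nu,t}=f_{\nu^+,t}$. By the definition of $\mathcal A$, also $p_{\nu,t}=p_{\nu^+,t}$.

A fork remains a fork. Hence, at any time $t$, every node $\nu$ satisfies one of the following.

- (a) Its subtree contains no fork, and $R_t(\nu)=0$.
- (b) Its subtree has a unique highest fork $\nu'$, and $R_t(\nu)=R_t(\nu')$.

In (b), $\nu'$ is reached from $\nu$ by following the only occupied child until a fork is met.

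*Step 2: credits stay positive.* Let $c_t^+(\nu)=B_t(\nu)-R_t(\nu)$ be the credit after round $t$. By Lemma 1, $c_t(\nu)>0$ implies $c_t^+(\nu)>0$. We argue by induction on $t$; there are no forks at time 1. Gaps never increase, so an existing fork satisfies $c_t(\nu)\ge c_{t-1}^+(\nu)>0$.

Round $t\ge2$ creates at most one fork $\nu$. It is the last previously occupied node on the path of $x_t$. Apply Step 1 to $\nu$ at time $t-1$.

In case (a), $c_t(\nu)=B_t(\nu)\ge1/2$, and no other gap changes.

In case (b), the only other gap that changes is that of $\nu'$. Put $g_1=g_t(\nu)$, $g_2=g_t(\nu')$ and $c=c_{t-1}^+(\nu')>0$. Then $g_{t-1}(\nu')=g_1+g_2$, and

$$c_t(\nu)=c+\Delta_1,\qquad c_t(\nu')=c+\Delta_2,\qquad \Delta_i=\frac1{g_i}-\frac1{g_1+g_2}+\frac1{t(t-1)}>0. \tag{8}$$

This completes the induction, so $\mathcal A$ is well defined. Since $B_t<2$, Step 1 also gives

$$R_t(\nu)<2\quad\text{for every node }\nu. \tag{9}$$

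Fix $T$ and set $\phi(g)=4+4\log(1+\ln\min\{g,T\})$. For $t\le T$, we have $\Delta_i\ge1/(k(k+1))$ with $k=\min\{g_i,T\}$. Hence (4) gives

$$\Psi(\Delta_i)\le\phi(g_i). \tag{10}$$

In both cases, it follows that a new fork satisfies $\Psi(c_t(\nu))\le\phi(g_t(\nu))$. We also note that

$$\phi(2g)-\phi(g)\le4\log(1+\ln2)<3.1. \tag{11}$$

*Step 3: regret against the children.* For a node with children, define

$$S_t(\nu)=\sum_{\tau\le t:\,x_\tau\in\nu}\big[\ell(p_{\nu,\tau},y_\tau)-\ell(p_{\nu^+,\tau},y_\tau)\big],$$

where $\nu^+$ is the child containing $x_\tau$. This sum is zero until $\nu$ becomes a fork. By Lemma 1, every fork satisfies

$$S_t(\nu)+\Psi(c_t^+(\nu))\le S_{t-1}(\nu)+\Psi(c_t(\nu)), \tag{12}$$

with equality if $x_t\notin\nu$. Fix $\mathcal P$ and let

$$\Lambda_t=\sum_{\nu\in W_t(\mathcal P)}\big[S_t(\nu)+\Psi(c_t^+(\nu))-\phi(g_t(\nu))\big].$$

We claim that $\Lambda_t$ does not increase when $W_t(\mathcal P)$ is unchanged, and increases by at most 3.1 when $W_t(\mathcal P)$ gains a fork.

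By (12), the term of an existing fork whose gap is unchanged does not increase. So only a new fork $\nu$ and, in case (b), the fork $\nu'$ need attention. There are three possibilities.

If $\nu$ is not internal to $\mathcal P$, then neither is its descendant $\nu'$, and neither contributes.

If $\nu$ is internal, and $\nu'$ is absent or not internal, the new term is at most $\Psi(c_t(\nu))-\phi(g_t(\nu))\le0$.

If both are internal, (8) and (12) bound the increase by

$$\Psi(c+\Delta_1)+\Psi(c+\Delta_2)-\Psi(c)-\phi(g_1)-\phi(g_2)+\phi(g_1+g_2).$$

Choose $\{i,j\}=\{1,2\}$ with $g_i\le g_j$. By (10) and monotonicity, $\Psi(c+\Delta_i)\le\phi(g_i)$ and $\Psi(c+\Delta_j)\le\Psi(c)$. What remains is at most $\phi(2g_j)-\phi(g_j)$, which is below 3.1 by (11). This proves the claim.

Since $\Lambda_1=0$ and $\Psi\ge0$, we conclude that

$$\sum_{\nu\in W_T(\mathcal P)}S_T(\nu)\le\sum_{\nu\in W_T(\mathcal P)}\big[\phi(g_T(\nu))+3.1\big]. \tag{13}$$

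*Step 4: summing.* In each round, telescope the loss along the path from the root to $\lambda_t$. This gives

$$\mathrm{Reg}_T(\mathcal P)=\sum_{\nu\in W_T(\mathcal P)}S_T(\nu)+\sum_{\lambda\text{ an occupied leaf of }\mathcal P}R_T(\lambda).$$

By (9), the last sum is at most $2+2|W_T(\mathcal P)|$. Adding (13) proves (6).

For (7), assign to each $\nu\in W_T(\mathcal P)$ the set consisting of $\nu$ and the $g_T(\nu)-1$ nodes directly above it. These sets consist of occupied internal nodes of $\mathcal P$. They are disjoint, because a non-fork has at most one occupied child. Thus $\sum_\nu g_T(\nu)\le\Gamma_K(\mathcal P)$. Now use $g_T(\nu)\le K$ and apply Jensen's inequality to the concave, nondecreasing function $\phi$. $\blacksquare$

The last paragraph also shows that $\Gamma_K(\mathcal P)$ in (7) may be replaced by the number $N$ of occupied nodes. When almost all gaps are 1, the constant in (6) can exceed that of CTW. To keep both guarantees, combine $\mathcal A$ and CTW by Vovk's algorithm with equal weights [7]. The result is within $2\ln2$ of the better of the two on every stream.

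By Step 1, it suffices to store the forks and the maximal occupied fork-free subtrees, at most $2t-1$ records in all. Each record holds one learner state, one value of $R$, and one data point that identifies its path. A new fork copies these from the record below it. Round $t$ evaluates and updates at most $\min\{K+1,t\}$ learners, at a cost of $O(d)$ each for LDA. It must also locate $x_t$, which takes $O(K)$ split tests when $K$ is finite. The order of the running time in [1] is thus preserved.

## 5. WORST-CASE EVALUATION

Throughout this section the tree is dyadic. Unless stated otherwise, $\mathcal G$ is nearest-mean LDA.

We first check that CTW itself, and not only the bound (1), can pay linearly in the depth. Take $d=1$, $4\le K<\infty$ and $\epsilon=M2^{-K}$. Present $5K$ copies of $(-M,+1)$, one example $(-M+\epsilon,-1)$, and $K$ copies of $(-M+2\epsilon,+1)$. All prunings predict $+1$ before the last $K$ rounds.

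In the last $K$ rounds, a cell containing all three points has its positive mean to the left of $-M+\epsilon$, so it predicts $-1$. The prunings that separate the third point predict $+1$, and their total prior mass is $2^{-K}$. Their posterior odds stay below $2\cdot2^{-K}e^{2K/h}\le2(\sqrt e/2)^K<1$. CTW therefore loses at least 1 in each of these rounds and has regret at least $K$. Against the same prunings, which have two occupied leaves, (6) is at most $11.1+4\log(1+\ln K)$.

The next theorem shows that, for fixed $d$, the cost of each gap in (6) is optimal up to an additive constant.

**Theorem 2.** *Let $Q_1,\dots,Q_{m-1}\ge2^{16}$ be integers, and let $K\ge d\sum_i(Q_i+1)$. For every forecaster, there is a stream of length $T\le7\sum_iQ_i\log\log Q_i$ and a pruning $\mathcal P$ with $m$ occupied leaves such that its $i$-th fork has gap at most $d(Q_i+1)$ and*

$$\mathrm{Reg}_T(\mathcal P)\ge\sum_{i=1}^{m-1}\big(4\log\log Q_i-25\big).$$

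*For randomized forecasters, this holds in expectation.*

*Proof:* By convexity of the loss, a randomized forecaster may be replaced by its mean forecast. So assume that the forecaster is deterministic.

All points will have coordinates $2,\dots,d$ equal to $-M$, and we identify a point with its first coordinate. A dyadic interval of level $k$ then corresponds to a node of depth $kd$. A partition into dyadic intervals corresponds to a pruning whose other leaves are empty.

*One stage.* A stage with parameter $Q$ acts on a dyadic interval $I=[z,z+w)$ that so far contains at most some copies of $(z,+1)$. Put

$$n=\lfloor\log\log Q\rfloor-3\ge1,\qquad \epsilon=w2^{-Q-2},\qquad z_j=z+2^j\epsilon.$$

For $1\le j\le Q+1$, the intervals $U_j=[z,z_j)$ and $J_j=[z_j,z_{j+1})$ are dyadic siblings, at most $Q+1$ levels below $I$.

First present $5nQ$ copies of $(z,+1)$, followed by one example $(z_0,-1)$. Then run tests $j=1,2,\dots,Q$, stopping at the first success. The tests use the thresholds $\theta_i=16^{1-2^{n-i}}$, $1\le i\le n$, which satisfy

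$$\theta_n=1,\qquad \theta_i^2=16\theta_{i-1},\qquad \theta_i\ge16\theta_{i-1}.$$

In step $i$ of test $j$, present the point $z_j$. If the forecast is at least $\theta_i-1$, give the label $-1$ and end the test as a *failure*. Otherwise give the label $+1$. The test is a *success* if it gives $n$ positive labels.

Let $j^*$ be the index of the successful test, or $Q+1$ if all tests fail. Refine $I$ into $U_{j^*},J_{j^*},J_{j^*+1},\dots,J_{Q+1}$. The next stage acts on $J_{j^*}$, which contains at most some copies of $(z_{j^*},+1)$, as required.

Run $m-1$ stages, starting from $[-M,M)$. If the last interval $J_{j^*}$ is empty, add one positive example to it; the final pruning predicts this example correctly. Let $\mathcal P$ be that pruning. Each stage creates exactly one fork of $\mathcal P$, the parent of $J_{j^*}$, with gap at most $d(Q+1)$. A stage takes at most $6nQ+2\le7Q\log\log Q$ rounds.

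*Predictions of the competitor.* Throughout test $j$, the learner of $I$ predicts $-1$. To see this, measure positions from $z$ in units of $\epsilon$. There are at least $5nQ$ positive examples at 0, and at most $n$ at each of $2^1,\dots,2^j$. There is one negative example at each of $2^0,\dots,2^{j-1}$. The class means therefore satisfy

$$\mu_+\le\frac{2^{j+1}}{5Q}<\frac{2^{j-1}}{Q}\le\mu_-<2^j,$$

so the test point $2^j$ is nearer to $\mu_-$.

Before test $j^*$, all data in $I$ lie in $U_{j^*}$, which is a leaf of $\mathcal P$. During this part of the stage, $\mathcal P$ thus predicts as the learner of $I$ does. During a successful test, the leaf of $\mathcal P$ containing $z_{j^*}$ lies in $J_{j^*}$ and has seen no negative label. So $\mathcal P$ predicts $+1$ there.

*Regret of a stage.* The competitor loses 4 in the initial rounds, which therefore contribute at least $-4$.

A step $i$ with label $+1$ costs the forecaster at least $(2-\theta_i)^2\ge4-4\theta_i$. A step with label $-1$ costs it at least $\theta_i^2$. Hence a successful test contributes at least $4n-4\sum_i\theta_i\ge4n-5$.

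A test that fails at step $i$ contributes at least

$$\theta_i^2-4\sum_{l<i}\theta_l\ge\frac{\theta_i^2}2\ge\frac{\theta_1^2}2=2^{7-2^{n+2}}>0.$$

Since $Q\ge2^{2^{n+3}}$, a sequence of $Q$ failures contributes at least $2^{7+2^{n+2}}\ge4n$.

In either case, the stage contributes at least $4n-9\ge4\log\log Q-25$. Summing over the stages completes the proof. $\blacksquare$

Let $V(m,K,T)$ be the minimax regret over streams of length $T$ and prunings with at most $m$ occupied leaves. The forecaster may know $m$, $K$ and $T$.

**Corollary.** *Let $K\ge d^2$ and $2\le m\le\min\{2^{K/(2d)},\sqrt T\}$. Then, with an absolute implied constant,*

$$V(m,K,T)=4(m-1)\log\log\min\{K,T\}+O(m).$$

*Proof:* Put $Z=\min\{K,T\}\ge2$. The upper bound follows from (6) and $1+\ln Z\le2\log Z$.

A constant positive stream shows that $V\ge0$. For the lower bound, we may therefore assume that $Z$ exceeds a large absolute constant. Set

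$$\rho=\lceil\log\log Z\rceil,\qquad Q=\lfloor Z^{1/5}\rfloor,\qquad m_0=\lceil m/\rho\rceil.$$

Choose $m_0$ dyadic intervals of level $\lceil\log m_0\rceil$. Run $m-m_0$ stages with parameter $Q$, in chains of at most $\rho-1$ stages per interval. This is possible because $m_0\rho\ge m$. The resulting pruning has at most $m$ occupied leaves.

The deepest level used is at most $K/(2d)+1+\rho(Q+1)$. This is at most $K/d$, because $K/(2d)\ge\sqrt Z/2$. The number of rounds is at most $7mQ\rho\le T$. Fill any remaining rounds by repeating $x_1$ with the label that the pruning predicts, which cannot reduce the regret.

We have $m-m_0\ge(m-1)(1-1/\rho)$ and $\log\log Q\ge\log\log Z-3$. The regret is therefore at least $(m-1)(4\log\log Z-41)$. $\blacksquare$

Finally, we show that the double logarithm depends on the node outputs being binary.

**Proposition.** *Allow $\mathcal G$ to have outputs in $[-1,1]$.*

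*(i) A variant of $\mathcal A$ satisfies $\mathrm{Reg}_T(\mathcal P)\le2+\sum_{\nu\in W_T(\mathcal P)}[8.8+4\ln\min\{g_T(\nu),T\}]$.*

*(ii) There is a learner $\mathcal G$ with the following property. For integers $Q_1,\dots,Q_{m-1}\ge8$ and $K\ge d\sum_i(Q_i+1)$, every forecaster can be forced to have regret at least $\sum_i(\frac13\log Q_i-8)$ against a pruning with $m$ occupied leaves and gaps at most $d(Q_i+1)$.*

*Proof:* (i) Let the gate output any $p\in[-1,1]$ that satisfies (3) for both labels. Such a $p$ exists by the concavity shown in Section 3. Inequality (5) proves Lemma 1 with $H(s)=2s$ for all $s$. The proof of Theorem 1 then applies with $\phi(g)=4+4\ln\min\{g,T\}$, and with $4\ln2<2.8$ in place of 3.1.

(ii) Let $\mathcal G$ output $+1$ until it has seen a negative label, and 0 afterwards. Use the stages of Theorem 2 with $n=\lfloor\frac13\log Q\rfloor$ and $\theta_i=4^{i-n}$. A test now fails at step $i$ when the forecast is at least $\theta_i$. The competitor predicts 0 during failed tests and $+1$ during a successful test.

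A failure at step $i$ contributes at least $2\theta_i-2\sum_{l<i}\theta_l\ge\theta_1$. So $Q$ failures contribute at least $8^n4^{1-n}\ge n$. A success contributes at least $\sum_i(1-\theta_i)^2\ge n-8/3$. After subtracting 4 for the initial rounds, each stage contributes at least $\frac13\log Q-8$. $\blacksquare$

## 6. CONCLUSIONS

For binary node classifiers under squared loss, competing with a pruning costs at most $4\log\log\min\{K,T\}+O(1)$ per occupied cell. An algorithm with no tuning parameters achieves this at the computational order of CTW. For nearest-mean LDA, in the range of the Corollary, the minimax regret is determined up to $O(m)$. As in [1], the guarantee concerns the soft output rather than the number of classification errors. The additive constants in our upper and lower bounds differ, and we have not evaluated the algorithm experimentally.

## 7. REFERENCES

[1] H. Ozkan, M. A. Donmez, O. S. Pelvan, A. Akman, and S. S. Kozat, "Competitive and online piecewise linear classification," in *ICASSP*, 2013.

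[2] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "The context-tree weighting method: basic properties," *IEEE Trans. Inform. Theory*, vol. 41, pp. 653–664, 1995.

[3] D. P. Helmbold and R. E. Schapire, "Predicting nearly as well as the best pruning of a decision tree," *Mach. Learn.*, vol. 27, pp. 51–68, 1997.

[4] S. S. Kozat, A. C. Singer, and G. C. Zeitler, "Universal piecewise linear prediction via context trees," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[5] F. M. J. Willems, "The context-tree weighting method: extensions," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[6] J. Mourtada, S. Gaïffas, and E. Scornet, "AMF: Aggregated Mondrian forests for online learning," arXiv:1906.10529.

[7] V. Vovk, "A game of prediction with expert advice," *J. Comput. Syst. Sci.*, vol. 56, pp. 153–173, 1998.

[8] E. Takimoto, A. Maruoka, and V. Vovk, "Predicting nearly as well as the best pruning of a decision tree through dynamic programming scheme," *Theor. Comput. Sci.*, vol. 261, pp. 179–209, 2001.

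[9] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth, "Using and combining predictors that specialize," in *STOC*, 1997.

[10] I. Kuzborskij and N. Cesa-Bianchi, "Locally-adaptive nonparametric online learning," in *NeurIPS*, 2020.

[11] P. Liautaud, P. Gaillard, and O. Wintenberger, "Minimax-optimal and locally-adaptive online nonparametric regression," arXiv:2410.03363.

[12] J. Mourtada and O.-A. Maillard, "Efficient tracking of a growing number of experts," in *ALT*, 2017.

[13] C. Mattern, "Hierarchical partitioning forecaster," arXiv:2305.13063.

[14] D. R. Morrison, "PATRICIA: Practical algorithm to retrieve information coded in alphanumeric," *J. ACM*, vol. 15, pp. 514–534, 1968.

[15] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman, "Regret to the best vs. regret to the average," *Mach. Learn.*, vol. 72, pp. 21–37, 2008.

[16] A. Sani, G. Neu, and A. Lazaric, "Exploiting easy data in online optimization," in *NIPS*, 2014.

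[17] E. Gofer, N. Cesa-Bianchi, C. Gentile, and Y. Mansour, "Regret minimization for branching experts," in *COLT*, 2013, pp. 618–638.
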